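# The Price of Minimum Over-parameterization: Conditioning and Optimization of Deep Networks on Perturbed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bombari, Amani and Mondelli proved that about $\sqrt N$ neurons give a deep network a well-conditioned Neural Tangent Kernel (NTK) on $N$ samples from a concentrated distribution. We determine how far this guarantee can be made uniform in the data. Suppose that each sample, whose norm is of order $\sqrt d$, may be moved by a distance $\rho$ after the weights are drawn. We show that every feedforward network without shared weights then needs $\tilde\Omega(\rho^2\sqrt N)$ neurons to keep its NTK well conditioned, whatever its depth, activation and initialization. At minimum over-parameterization, polylogarithmic displacements therefore destroy the conditioning.

The bound is tight. For smooth deep networks of width $\Theta(d)$ with $p$ parameters, the worst-case smallest eigenvalue is $p/(1+N\rho^4/p)$, up to logarithmic factors, for all $\rho\lesssim\sqrt{p/N}$. Optimization has a second, larger threshold, which we locate up to a constant. Gradient descent tolerates root-mean-square displacements $o(\sqrt{p/N})$, while displacements $O(\sqrt{p/N})$ can freeze it at initialization with the labels unchanged.

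## 1 Introduction

Many convergence proofs for neural networks start from a lower bound on the smallest eigenvalue of the NTK at initialization [8, 11, 20]. For deep networks, such bounds first required a layer with $\Omega(N)$ neurons, where $N$ is the sample size [19]. Bombari, Amani and Mondelli [5] removed this requirement. They consider a smooth activation and inputs in $\mathbb R^d$ with Lipschitz concentration. When all widths are of order $d$ and $N\log^8N=o(d^2)$, they prove that the smallest eigenvalue is $\Theta(d^2)$. This is the order of a diagonal entry of the kernel, and we use *well conditioned* in this sense. They also deduce that gradient descent reaches zero loss from a suitable initialization.

A rank count shows that their $\tilde O(\sqrt N)$ neurons cannot be reduced by more than logarithmic factors. There is more room in the set of datasets covered. The samples in [5] are independent of the weights. A guarantee valid on a neighborhood of the sample would also cover any small modification of the inputs made with knowledge of the network. A row-by-row Lipschitz estimate on the Jacobian gives such a guarantee only for displacements of order $\sqrt{d/N}$. In contrast, the samples stay well separated until the displacements reach order $\sqrt d$. This gap leads to our question:

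> *How many neurons are needed for the NTK to stay well conditioned when every sample can be moved by a distance $\rho$?*

**Main contributions.** The answer is $\tilde\Theta(\rho^2\sqrt N)$. Theorem 2 proves necessity for every feedforward network without shared weights, assuming only Lipschitz concentration. Theorem 1 shows that the networks of [5] attain the bound, and it determines their worst-case smallest eigenvalue up to a factor $\log^3N$. With $p$ parameters, conditioning is lost at radius $(p/N)^{1/4}$, up to logarithmic factors.

Training survives well beyond this radius. Theorem 4 shows that gradient descent, initialized as in [5], reaches zero loss on every dataset within distance $c\sqrt{p/N}$ per sample. It also removes almost all of the loss whenever the root-mean-square displacement is $o(\sqrt{p/N})$. Conversely, Theorem 3 shows that, for Lipschitz images of Gaussian data, a root-mean-square displacement $C\sqrt{p/N}$ makes the initialization an exact critical point. This holds for any continuously differentiable model with zero initial output and $p\ge N$, and for every balanced binary labeling.

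**Proof ideas.** To destroy conditioning, we move $N-1$ samples so that a signed average of their tangent features reproduces the feature of the remaining sample. The exponent is visible for Gaussian data and the feature map $xx^\top$. Shifting half of the samples by $\pm\rho e$, with $e=x_1/\|x_1\|_2$, changes their average feature by $\rho^2ee^\top$. The sampling error has size $d/\sqrt N$, so the shift dominates once $\rho^4\gg d^2/N$.

For a general network there is no explicit shift, and we argue by duality. If no suitable perturbation exists, concentration produces a large matrix close to the identity. A Hadamard power of this matrix then has higher rank than backpropagation allows. This rank argument is due to Alon [3]. Related uses of tensor powers appear in [4, 14].

For the matching guarantee, we bound the *nuclear* norm of linear combinations of tangent features from below. Unlike the Frobenius-norm bound behind [5], this bound is stable up to radius $\sqrt{p/N}$. The exact critical point comes from Gromov's waist inequality [9].

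Section 2 gives the setting, Section 3 the NTK bounds, and Section 4 the optimization results. Section 5 discusses related work and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

**Neural network setup.** Fix $L\ge2$ and widths $n_0=d,n_1,\dots,n_{L-1},n_L=1$. Given $W_l\in\mathbb R^{n_{l-1}\times n_l}$, let
$$f_0(x)=x,\qquad g_l=W_l^\top f_{l-1},\quad f_l=\phi(g_l)\quad(1\le l<L),\qquad f_L=W_L^\top f_{L-1}.$$
Let $\theta\in\mathbb R^p$ collect the weights. The *tangent feature map* is $\Psi(x)=\nabla_\theta f_L(x)$. For a dataset $X=(x_1,\dots,x_N)$, the Jacobian $J(X)$ has rows $\Psi(x_i)$, and the NTK is $K(X)=J(X)J(X)^\top$. We use the same notation for an arbitrary map $\Psi:\mathbb R^d\to\mathbb R^p$.

As in [5], $K_{L-2}\preceq K$ denotes the contribution of $W_{L-1}$. With $h(x)=\phi'(g_{L-1}(x))$,
$$z^\top K_{L-2}(X)z=\Big\|\sum_i z_i\,f_{L-2}(x_i)\,\big(W_L\circ h(x_i)\big)^\top\Big\|_F^2. \tag{1}$$

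**Weight and data distribution.** In the *standard initialization*, the weights are independent. They have law $\mathcal N(0,\beta_l^2/n_{l-1})$ in layer $l<L$ and $\mathcal N(0,\beta_L^2)$ in layer $L$, for positive constants $\beta_l$. The samples are i.i.d. from $P_X$ and independent of the weights. The first three assumptions are those of [5].

**Assumption 1 (Data scaling).** $\mathbb E\|x\|_2=\Theta(\sqrt d)$, $\mathbb E\|x\|_2^2=\Theta(d)$ and $\mathbb E\|x-\mathbb Ex\|_2^2=\Omega(d)$.

**Assumption 2 (Lipschitz concentration).** There is a constant $c_X>0$ such that every 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R$ is integrable and satisfies $\mathbb P(|\varphi(x)-\mathbb E\varphi|>t)\le2e^{-c_Xt^2}$ for all $t>0$.

**Assumption 3 (Activation).** The function $\phi$ is not affine, and both $\phi$ and $\phi'$ are Lipschitz.

**Assumption 4 (Widths and sample size).** We have $n_l=\Theta(d)$ for $l<L$. Moreover, $d\le N$ and $N\log^8N=o(d^2)$.

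Assumption 4 implies the topology and over-parameterization conditions of [5]. It describes the regime in which their upper and lower bounds match and the widths are at most linear in $N$. In this regime $p=\Theta(d^2)$.

**Perturbations.** We compare two datasets through
$$\operatorname{dist}_\infty(X,X')=\max_i\|x_i'-x_i\|_2,\qquad \operatorname{dist}_2(X,X')=\Big(\frac1N\sum_i\|x_i'-x_i\|_2^2\Big)^{1/2}.$$
Our main object is
$$\lambda_\rho=\inf\{\lambda_{\min}(K(X')):\operatorname{dist}_\infty(X,X')\le\rho\},$$
where the infimum is taken with the weights fixed. The quantity studied in [5] is $\lambda_0$.

**Notation.** We write $\circ$ for the entrywise product, $\|\cdot\|_*$ for the nuclear norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Positive constants $c,C$ may change between occurrences. They depend only on $L$, $\phi$, the $\beta_l$ and the constants in the assumptions. Asymptotic statements refer to $d\to\infty$, and tildes hide logarithmic factors.

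## 3 NTK Bounds on Perturbed Data

**Theorem 1 (Worst-case smallest NTK eigenvalue).** Let Assumptions 1–4 hold, with the standard initialization. There are constants $c,C$ such that, for every $0\le\rho\le c\,d/\sqrt N$, with probability $1-o(1)$,
$$c\,\frac{d^2}{1+N\rho^4/d^2}\ \le\ \lambda_\rho\ \le\ C\log^3N\,\frac{d^2}{1+N\rho^4/d^2}.$$
The lower bound holds simultaneously for all such $\rho$, and also with $K_{L-2}$ in place of $K$.

Thus the conclusion of [5, Theorem 1] holds uniformly up to radius $(d^2/N)^{1/4}$. It fails once the radius exceeds this value by a factor $\omega(\log^{3/4}N)$. The critical radius is at most $\tilde O(d^{1/4})$, so the harmful perturbations are negligible compared with the norm of a sample. When $N=\tilde\Theta(d^2)$, they have polylogarithmic norm.

### 3.1 Roadmap of the proof of Theorem 1

**Part 1: An obstruction for all networks.** Call $\Psi$ *bilinear of size $D$* if there are maps $a,b:\mathbb R^d\to\mathbb R^D$ such that every coordinate of $\Psi$ has the form $a_j(x)b_{j'}(x)$.

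By backpropagation, the derivative with respect to the weight of an edge $j\to j'$ is the output of unit $j$ times the backpropagated signal at unit $j'$. Hence every feedforward network without shared weights has a bilinear feature map. Here $D$ is the number of units, including the inputs and a constant unit for biases. The graph, the activations and the weights are arbitrary.

**Theorem 2 (Necessary number of neurons).** Let $N\ge2$, let $P_X$ satisfy Assumption 2, and let $\Psi:\mathbb R^d\to\mathbb R^p$ be a Borel map fixed before the samples are drawn. Each of the following holds with probability at least $1-2/N$, for a constant $C$ depending only on $c_X$.

(a) If $\Psi$ is bilinear of size $D$ and $\rho^2\ge C\log(ND)$, then
$$\lambda_\rho\le\frac{C\log N}{N}\Big(1+\frac{D\log(ND)}{\rho^2}\Big)^2K(X)_{11}.$$

(b) For arbitrary $\Psi$, if $\rho^2\ge C\log(Np)$, then
$$\lambda_\rho\le\frac{C\log N}{N}\Big(1+\frac{p\log(Np)}{\rho^2}\Big)K(X)_{11}.$$

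The proof is in Appendix A. By (a), the requirement $\lambda_\rho=\Omega(K(X)_{11})$ forces $D=\tilde\Omega(\rho^2\sqrt N)$. Changing the depth, activation or initialization cannot improve this neuron count. Part (b) also covers shared weights, where it gives the weaker requirement $p=\tilde\Omega(N\rho^2)$.

**Part 2: A nuclear-norm bound.** Appendix B reduces (1) to two centered Lipschitz maps $u,v$, derived from $f_{L-2}$ and $h$. For every dataset $X'$, they satisfy
$$z^\top K_{L-2}(X')z\ge\|A_{X'}(z)\|_F^2,\qquad A_{X'}(z):=\sum_iz_i\,u(x_i')v(x_i')^\top. \tag{2}$$
The main estimate concerns the unperturbed sample.

**Proposition 3.1.** In the setting of Theorem 1, with probability $1-o(1)$, every $z\in\mathbb R^N$ satisfies
$$\|A_X(z)\|_F\ge c\,d\,\|z\|_2,\qquad\|A_X(z)\|_*\ge c\,\frac{d^{3/2}}{\sqrt N}\,\|z\|_1.$$

The first inequality follows by the method of [5]. The second provides the stability. Moving $x_i$ by $\rho$ changes its rank-one term by $O(\rho\sqrt d)$ in nuclear norm, so the second inequality survives when $\rho\le c\,d/\sqrt N$. It then controls $\|z\|_1$, which governs the second-order error in the first inequality. Appendix C proves the proposition, and Appendix D completes the proof of Theorem 1.

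## 4 Application to Optimization: A Second Threshold

We train on a perturbed dataset $X'$ with labels $Y$, using
$$\mathcal L(\theta)=\tfrac12\sum_i\big(f_L(\theta,x_i')-Y_i\big)^2,\qquad\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t).$$
The initialization $\theta_0$ of [5, Theorem 4] is obtained from the standard one by duplicating the last hidden layer. The matrix $W_{L-1}$ becomes $[W_{L-1},W_{L-1}]$, and $W_L$ becomes $\sqrt\gamma\,(W_L,-W_L)$ with $\gamma=d^3N^2$. We call this the *mirrored initialization*. Its output vanishes identically, so $\nabla\mathcal L(\theta_0)=-J(X')^\top Y$.

**Freezing gradient descent.** Call $Y\in\{\pm1\}^N$ *balanced* if $\sum_iY_i=0$.

**Theorem 3 (The labels become a null vector).** Let $N$ be even and $x_i=\Phi(\xi_i)$, where the $\xi_i$ are independent standard Gaussian vectors and $\Phi$ is $\Lambda$-Lipschitz. Fix any continuous $\Psi:\mathbb R^d\to\mathbb R^p$. With probability at least $1-e^{-N}$, for every balanced $Y$ there is a dataset $X'$, with all its points in the range of $\Phi$, such that
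$$\operatorname{dist}_2(X,X')\le\sqrt2\,\Lambda\Big(\sqrt{p/N}+2\Big)\qquad\text{and}\qquad J(X')^\top Y=0.$$

The labels may depend on the inputs, since the statement holds for all balanced $Y$ at once. For a model with zero initial output, gradient descent on $(X',Y)$ never moves, whatever the step size or momentum. Singularity alone is cheap in $\operatorname{dist}_2$, because one can merge two samples. The content of the theorem is that the null vector is the entire label vector.

**Convergence below the threshold.** The next result matches this radius.

**Theorem 4 (Gradient descent on perturbed data).** Let Assumptions 1–4 hold. Use the mirrored initialization and a step size $0<\eta\le c/(\gamma Nd^2)$. With probability $1-o(1)$, the following hold simultaneously for all $X'$, $Y$ and $\rho$.

(a) If $\operatorname{dist}_\infty(X,X')\le\rho\le c\,d/\sqrt N$ and $\|Y\|_2\le\sqrt N$, then for all $t$,
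$$\mathcal L(\theta_t)\le\Big(1-\frac{c\,\eta\gamma d^2}{1+N\rho^4/d^2}\Big)^t\mathcal L(\theta_0).$$

(b) If $\operatorname{dist}_2(X,X')\le\rho\le d/\sqrt N$ and $\|Y\|_\infty\le1$, then
$$\inf_t\mathcal L(\theta_t)\le C\,\frac{N^2\rho^2+1}{d^2}.$$

Consider balanced labels, so that $\mathcal L(\theta_0)=N/2$, and data as in Theorem 3 with $\Lambda=O(1)$. Under Assumptions 1–4, the two theorems give a threshold in the single metric $\operatorname{dist}_2$:

- If $\rho=o(\sqrt{p/N})$, gradient descent removes a $1-o(1)$ fraction of the loss for every perturbation of size $\rho$.
- If $\rho\ge C\sqrt{p/N}$, there is a perturbation of size at most $\rho$ for which it removes none.

Both theorems are proved in Appendix E.

## 5 Related Work and Discussion

**Smallest eigenvalue of the NTK.** Bounds with nearly as few parameters as samples were obtained for two layers in [18, 22] and for deep networks in [5]. For deep ReLU networks with a wide layer, [19] treats concentrated data and [12] treats arbitrary separated data on the sphere. In all these results the dataset is independent of the weights. Theorem 1 measures how much dependence is tolerable. It also shows that, at minimum over-parameterization, separation does not guarantee conditioning uniformly over datasets.

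**Laws of robustness.** Bubeck and Sellke [7] use Lipschitz concentration to show that a $p$-parameter model fitting noisy labels has Lipschitz constant $\tilde\Omega(\sqrt{N/p})$ in our scaling. Sharper results for random features and tangent models appear in [6]. These works concern the sensitivity of one fitted predictor. Here the perturbation precedes training, and the model is fitted to the perturbed data. The scale $\sqrt{p/N}$ reappears for optimization, but conditioning is lost at the square root of that scale.

**Data poisoning.** Concentration of measure was used to prove the existence of poisoning attacks in [16]. Several practical attacks resemble our constructions. The attack of [26] surrounds a target by perturbed samples in feature space, [21] perturbs inputs to shrink gradients, [15] adds samples to cancel a gradient, and [25] designs perturbations through the NTK. Robustness guarantees for two-layer networks under a margin condition are given in [24]. To our knowledge, neither the neuron lower bound nor matching perturbation radii for deep networks were previously known.

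## 6 Concluding Remarks

A network with $\tilde O(\sqrt N)$ neurons can have a well-conditioned NTK only on a neighborhood of polylogarithmic radius around a concentrated sample. Radius $\rho$ costs a factor $\rho^2$ in neurons, and the networks of [5] achieve this trade-off.

Our perturbations depend on the initial weights, and we prove their existence without an efficient algorithm. Theorem 3 concerns full-batch gradients and bounds the root-mean-square displacement. We leave open whether it has an analogue in $\operatorname{dist}_\infty$, and whether the logarithmic gap in Theorem 1 can be closed.

## Appendix A: Proof of Theorem 2

Let $\psi=\Psi/\|\Psi\|_2$, with $\psi=0$ where $\Psi=0$. A *rule* is a pair of Borel maps $T(x,\omega)\in\mathbb R^d$ and $s(x,\omega)\in\{-1,0,1\}$ with $\|T(x,\omega)-x\|_2\le\rho$. Here $x\sim P_X$, and $\omega$ is an independent uniform variable on $[0,1]$. Let $\mathcal C\subset\mathbb R^p$ be the closure of the set of means
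$$\mathbb E\big[s(x,\omega)\,\psi(T(x,\omega))\big]$$
over all rules. The set $\mathcal C$ is compact and contains $0$. It is convex, because $\omega$ can be used to mix rules. Write $\sigma(M)=\max_{y\in\mathcal C}\langle M,y\rangle$ and $\delta=2e^{-c_X\rho^2/4}$.

**Lemma A.1.** If $t>2\sigma(M)$, then $\mathbb P(|\langle M,\psi(x)\rangle|\ge t)\le\delta$.

*Proof.* Let $S=\{x:|\langle M,\psi(x)\rangle|\ge t\}$, and suppose that $P_X(S)>\delta$. The function $\varphi=\operatorname{dist}(\cdot,S)$ is 1-Lipschitz and vanishes on $S$. Assumption 2 therefore forces $\mathbb E\varphi\le\rho/2$. By Markov's inequality, $\mathbb P(\varphi<\rho)\ge1/2$.

Enumerate a countable dense subset of $S$. If $\varphi(x)<\rho$, let $T(x)$ be its first element within distance $\rho$ of $x$, and let $s(x)$ be the sign of $\langle M,\psi(T(x))\rangle$. Otherwise put $T(x)=x$ and $s(x)=0$. This rule gives $\sigma(M)\ge t/2$, a contradiction. ∎

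**Lemma A.2.** Let $k,H$ be positive integers such that the functions $x\mapsto\langle M,\Psi(x)\rangle^k$, $M\in\mathbb R^p$, span a space of dimension at most $H$. Suppose that $9H^2N\delta<1$, and put $\tau=2(3H)^{1/(2k)}$. Then
$$\mathbb P(\psi(x)\notin\tau\mathcal C)\le1/N.$$

*Proof.* Let $\mathcal B=\{y:\psi(y)\notin\tau\mathcal C\}$, and suppose that $P_X(\mathcal B)>1/N$. For $y\in\mathcal B$, strict separation gives a vector $M_y$ with
$$\langle M_y,\psi(y)\rangle=1,\qquad\sigma(M_y)<1/\tau.$$
The choice is measurable if we rescale the first separating vector in an enumeration of $\mathbb Q^p$. By Lemma A.1, $\mathbb P_x(|\langle M_y,\psi(x)\rangle|\ge2/\tau)\le\delta$.

Draw $n=3H$ independent points $y_1,\dots,y_n$ from $P_X$ conditioned on $\mathcal B$. For $i\ne j$, the inequality $|\langle M_{y_i},\psi(y_j)\rangle|<2/\tau$ fails with probability at most $N\delta$. Since $n^2N\delta<1$, some choice of points satisfies all these inequalities.

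For this choice, define $E_{ij}=\langle M_{y_i},\psi(y_j)\rangle^k$. Normalizing $\Psi$ only rescales columns, so $\operatorname{rank}E\le H$. The diagonal entries equal $1$, and each off-diagonal entry has square at most $(2/\tau)^{2k}=1/n$. Hence
$$n^2=(\operatorname{tr}E)^2\le\|E\|_*^2\le\operatorname{rank}(E)\,\|E\|_F^2\le2Hn,$$
which contradicts $n=3H$. ∎

*Proof of Theorem 2.* Let $k,H$ satisfy the hypotheses of Lemma A.2. With probability at least $1-1/N$, we have $\psi(x_1)\in\tau\mathcal C$. Condition on such an $x_1$. From a fixed countable family of rules whose means are dense in $\mathcal C$, choose one whose mean $\mu$ satisfies $\|\psi(x_1)-\tau\mu\|_2\le\tau/\sqrt N$.

We realize this mean by sampling, as in Maurey's empirical method. Keep $x_1'=x_1$. For $i\ge2$, put $x_i'=T(x_i,\omega_i)$ and $s_i=s(x_i,\omega_i)$, with independent $\omega_i$. The vectors $s_i\psi(x_i')$ are i.i.d., with mean $\mu$ and norm at most $1$. Their average $\bar\mu$ satisfies $\mathbb E\|\bar\mu-\mu\|_2\le(N-1)^{-1/2}$. By the bounded differences inequality, with probability at least $1-1/N$,
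$$\|\psi(x_1)-\tau\bar\mu\|_2\le C\tau\sqrt{(\log N)/N}.$$

If some $\Psi(x_i')$ vanishes, then $\lambda_\rho=0$. Otherwise take
$$z_1=1,\qquad z_i=-\frac{\tau s_i\|\Psi(x_1)\|_2}{(N-1)\|\Psi(x_i')\|_2}\quad(i\ge2).$$
Then $\|z\|_2\ge1$ and $J(X')^\top z=\|\Psi(x_1)\|_2\,(\psi(x_1)-\tau\bar\mu)$. Since $\tau^2\le12H^{1/k}$, we obtain
$$\lambda_\rho\le\frac{C\log N}{N}\,H^{1/k}K(X)_{11} \tag{3}$$
with probability at least $1-2/N$. This event does not involve the $\omega_i$.

For (a), each function $\langle M,\Psi\rangle^k$ is a combination of products of a degree-$k$ monomial in $a$ and a degree-$k$ monomial in $b$. We may therefore take
$$H=\binom{D+k-1}{k}^2,\qquad k=\Big\lfloor\frac{c_X\rho^2}{36\log(ND)}\Big\rfloor\ge1.$$
Since $H\le D^{2k}$, we have $18H^2N<(ND)^{9k}\le e^{c_X\rho^2/4}$, which is the condition $9H^2N\delta<1$. Moreover, $H^{1/k}\le e^2(1+D/k)^2$, so (3) gives (a).

For (b), take $H=\binom{p+k-1}{k}$ and replace $D$ by $p$ in the choice of $k$. Now $H^{1/k}\le e(1+p/k)$. ∎

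## Appendix B: Some Useful Estimates

We use three known results.

**(F1)** [5, Lemmas B.2, C.4 and C.5]. In the setting of Theorem 1, with probability $1-o(1)$ over the weights, the maps $f_{L-2}$ and $h$ are $C$-Lipschitz and
$$\mathbb E_x\|f_{L-2}-\mathbb E_xf_{L-2}\|_2^2\ge cd,\qquad\mathbb E_x\|W_L\circ(h-\mathbb E_xh)\|_2^2\ge cd.$$
Lemma C.5 of [5] bounds the last norm with high probability over both $x$ and the weights. The form above follows by Fubini's theorem.

**(F2)** The Hanson–Wright inequality of [1], in the form used in the proof of [5, Lemma B.5]. Under Assumption 2, let $u,v$ be centered $C$-Lipschitz maps, and let $\zeta=u^\top Mv-\mathbb E[u^\top Mv]$ for a fixed matrix $M$. Then
$$\mathbb P(|\zeta|>t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|M\|_F^2},\frac t{\|M\|_{\rm op}}\Big\}\Big).$$

**(F3)** A special case of [2, Theorem 3.2]. Let $Z_1,\dots,Z_N\in\mathbb R^q$ be independent and centered, with all unit marginals of $\psi_1$ norm $O(1)$. Suppose that $\max_i\|Z_i\|_2=O(\sqrt q)$ with probability $1-o(1)$. If $\vartheta\in(0,1/4)$ and $N\log^2(2/\vartheta)\le\vartheta^2q$, then with probability at least $1-e^{-c\sqrt N}-o(1)$,
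$$\sup_{\|z\|_2=1}\Big|\sum_{i\ne j}z_iz_j\langle Z_i,Z_j\rangle\Big|\le C\vartheta q.$$

**Lemma B.1 (Centering by projection).** With probability $1-o(1)$ over the weights, there are centered $C$-Lipschitz maps $u:\mathbb R^d\to\mathbb R^{n_{L-2}}$ and $v:\mathbb R^d\to\mathbb R^{n_{L-1}}$ that satisfy (2) for every $X'$ and $z$, and such that
$$\mathbb E\|u\|_2^2\ge cd,\qquad\mathbb E\|v\|_2^2\ge cd,\qquad\sup_x\|v(x)\|_2\le C\sqrt d.$$
These maps depend only on the weights and on $P_X$.

*Proof.* Write $a_j=(W_L)_j$ and $\nu_j=\operatorname{Var}(h_j)$. Since $\phi'$ is bounded, $\nu_j\le C$. With probability $1-o(1)$, (F1) holds and $\sum_ja_j^4\le Cd$. For every $R\ge1$,
$$a_j^2\le R^2\min(a_j^2,1)+a_j^4/R^2.$$
Multiply by $\nu_j$, sum over $j$, and take $R$ to be a large constant. By (F1), this gives $\sum_j\min(a_j^2,1)\nu_j\ge cd$.

Define $\hat h_j=\min(|a_j|,1)\,h_j$. Let $P$ and $Q$ be the orthogonal projections onto the complements of $\mathbb Ef_{L-2}$ and $\mathbb E\hat h$. Put $u=Pf_{L-2}$ and $v=Q\hat h$. These maps are centered and $C$-Lipschitz, and $\|v\|_2\le C\sqrt d$ everywhere. By Assumption 2, removing one direction lowers the total variance by at most $C$, which gives the two lower bounds. Finally, $A_{X'}(z)$ is obtained from the matrix in (1) by multiplying on each side by a contraction. This proves (2). ∎

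Fix such weights. Write $u_i=u(x_i)$ and $v_i=v(x_i)$, and let $U,V$ be the matrices with these rows. Define
$$\Gamma=\mathbb E[uv^\top],\qquad Z_i=u_iv_i^\top-\Gamma,\qquad Z(z)=\sum_iz_iZ_i.$$
Let $G$ have zero diagonal and off-diagonal entries $\langle Z_i,Z_j\rangle$. Fix a matrix $\Pi$ with $\|\Pi\|_{\rm op}\le1$ and $\langle\Pi,\Gamma\rangle=\|\Gamma\|_*$. Finally, set
$$m=\lfloor d/\log^2N\rfloor,\qquad\mathcal W=\{w\in\mathbb R^N:\|w\|_\infty\le1,\ \|w\|_2\le\sqrt d\}.$$

**Lemma B.2.** We have $\|\Gamma\|_{\rm op}\le C$. With probability $1-o(1)$ over the samples, the following hold.

(i) For all $i$, $\|u_i\|_2\le C\sqrt d$ and $cd\le\|Z_i\|_F\le\|Z_i\|_*\le Cd$.

(ii) $\|U\|_{\rm op},\|V\|_{\rm op}\le C\sqrt N$. Every submatrix of $U$ or $V$ with $m$ rows has operator norm at most $C\sqrt d$.

(iii) $\max_{i,j}|G_{ij}|\le Cd\log N$, and $\|G\|_{\rm op}\le\epsilon d^2$ with $\epsilon=o(\log^{-2}N)$.

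(iv) $\max_i|\langle Z_i,M\rangle|\le C\|M\|_F\log N$ for $M\in\{\Gamma,\Pi\}$.

(v) For every $w\in\mathcal W$, we can write $Z(w)=M_1+M_2$ with $\|M_1\|_{\rm op}\le Cd$ and $\|M_2\|_F\le C\sqrt{Nd\log N}$.

*Proof.* By Assumption 2, $u$ and $v$ are sub-Gaussian with constant norm. Thus $\|\Gamma\|_{\rm op}\le C$ by Cauchy–Schwarz, and $\mathbb E\|u\|_2^2,\mathbb E\|v\|_2^2=\Theta(d)$. The two norms are Lipschitz functions of $x$, so they are $\Theta(\sqrt d)$ except with probability $Ce^{-cd}$. Since $\|\Gamma\|_F\le C\sqrt d$ and $\|\Gamma\|_*\le Cd$, (i) follows.

By the usual net argument [23, Section 4.4], a matrix with $s$ independent centered sub-Gaussian rows in dimension $O(d)$ has norm at most $C(\sqrt s+\sqrt d+t)$ with probability $1-2e^{-t^2}$. Take $t^2=2d$. The case $s=N$, and a union bound over at most $N^m\le e^d$ subsets for $s=m$, give (ii).

By (F2), $\langle Z_i,M\rangle$ has $\psi_1$ norm at most $C\|M\|_F$. This gives (iv). Conditioning on $Z_j$, it also gives the entrywise bound in (iii). For the operator bound, apply (F3) with $q=n_{L-2}n_{L-1}$ and $\vartheta=(N/q)^{1/4}=o(\log^{-2}N)$.

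It remains to prove (v). The sum of the $s$ largest singular values of a matrix $A$ equals the supremum of $\langle A,B_1B_2^\top\rangle$ over matrices $B_1,B_2$ with $s$ columns and operator norm at most $1$. Restricting $B_1,B_2$ to $1/4$-nets in operator norm loses at most a factor $2$. The nets can be chosen to give at most $e^{Csd}$ pairs.

Fix one pair and let $\zeta_i=\langle Z_i,B_1B_2^\top\rangle$. The matrix $B_1B_2^\top$ has operator norm at most $1$ and squared Frobenius norm at most $s$. By (F2), $\mathbb E\zeta_i^4\le Cs^2$, and $\chi_i=\min(\zeta_i^2/s,|\zeta_i|)$ satisfies $\mathbb P(\chi_i>t)\le2e^{-ct}$. Put
$$\alpha=s+\sqrt{Ns/d},\qquad\chi_i'=\min(\zeta_i^2/\alpha,|\zeta_i|)\le\chi_i.$$
For a small constant $c'$, the inequality $e^t\le1+te^t$ and Cauchy–Schwarz give
$$\mathbb Ee^{c'\chi_i'}\le1+\frac{c'}{\alpha}\,\mathbb E\big[\zeta_i^2e^{c'\chi_i}\big]\le1+\frac{Cs}{\alpha}.$$
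A Chernoff bound now shows that $\sum_i\chi_i'\le C(Ns/\alpha+sd)$ for all $s$ and all pairs in the nets, except with probability $\sum_{s\ge1}e^{-sd}$.

For $|w_i|\le1$, we have $w_i\zeta_i\le\alpha w_i^2+\chi_i'$. Hence, for every $w\in\mathcal W$, the $s$ largest singular values of $Z(w)$ sum to at most
$$C(\alpha d+Ns/\alpha+sd)\le C_1\big(sd+\sqrt{Nsd}\big).$$
In particular, the $s$-th singular value is at most $C_1d+C_1\sqrt{Nd/s}$. Obtain $M_1$ by capping the singular values of $Z(w)$ at $C_1d$. The remainder satisfies $\|M_2\|_F^2\le C_1^2Nd\sum_{s\le Cd}1/s$, which proves (v). ∎

## Appendix C: Proof of Proposition 3.1

Work on the event of Lemma B.2. By (i) and (iii),
$$cd\|z\|_2\le\|Z(z)\|_F\le Cd\|z\|_2\qquad\text{for all }z. \tag{4}$$

Fix $z\ne0$ and let $\kappa=\max_{w\in\mathcal W}\langle w,z\rangle$. This is the classical interpolation norm between $\ell_1$ and $\ell_2$; see [17]. Write $z=z'+z''$, where $z'$ keeps the $m$ coordinates of largest modulus. We have
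$$\kappa\ge\sqrt{d/N}\,\|z\|_1,\qquad\kappa\ge\|z'\|_1,\qquad\kappa\ge\sqrt m\,\|z''\|_2. \tag{5}$$
The first two bounds follow by testing with $\sqrt{d/N}\operatorname{sign}(z)$ and $\operatorname{sign}(z')$. The second gives $\|z''\|_\infty\le\kappa/m$. If the third failed, the vector $\sqrt m\,z''/\|z''\|_2$ would lie in $\mathcal W$ and have inner product with $z$ larger than $\kappa$.

*Step (a): The large coordinates.* Let $w'=\operatorname{sign}(z')$. Then $Z(w')=U^\top\operatorname{diag}(w')V-(\sum_iw_i')\Gamma$ has operator norm at most $Cd$, by (ii). Using (i), (iii) and (5),
$$Cd\,\|Z(z)\|_*\ge\langle Z(z),Z(w')\rangle\ge cd^2\|z'\|_1-Cmd\log N\,\|z'\|_1-\epsilon d^2\kappa.$$
The two subtracted terms bound $z'^\top Gw'$ and $z''^\top Gw'$. Since $m\log N=o(d)$,
$$\|z'\|_1\le\frac Cd\|Z(z)\|_*+o(1)\,\kappa. \tag{6}$$

*Step (b): The small coordinates.* Let $w\in\mathcal W$ attain $\kappa$. Then $w_iz_i\ge0$ for all $i$. Decompose $Z(w)=M_1+M_2$ as in (v), and write
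$$\langle Z(z),M_1\rangle=\langle Z(z''),Z(w)\rangle-\langle Z(z''),M_2\rangle+\langle Z(z'),M_1\rangle.$$
By (i), (iii) and (5), the first term is at least
$$cd^2(\kappa-\|z'\|_1)-\epsilon d^2\sqrt{d/m}\;\kappa,$$
and $\epsilon\sqrt{d/m}=o(1)$. By (4) and (5), the second term has modulus at most
$$Cd\,\frac{\kappa}{\sqrt m}\sqrt{Nd\log N}\le Cd\sqrt N\log^{3/2}N\;\kappa=o(d^2)\,\kappa.$$
By (i), the third has modulus at most $Cd^2\|z'\|_1$. Since $\|M_1\|_{\rm op}\le Cd$, we obtain
$$\kappa\le\frac Cd\|Z(z)\|_*+C\|z'\|_1.$$
Together with (6), this yields $\|Z(z)\|_*\ge cd\kappa$.

*Step (c): Restoring the mean.* We have $A_X(z)=Z(z)+t\Gamma$, where $t=\sum_iz_i$. Pairing with $\Pi$ gives $|t|\,\|\Gamma\|_*\le\|A_X(z)\|_*+|\langle\Pi,Z(z)\rangle|$. Therefore
$$\|Z(z)\|_*\le2\|A_X(z)\|_*+|\langle\Pi,Z(z)\rangle|.$$
By (iv) and (5), the last term is at most $C\sqrt d\log N\,\|z\|_1\le C\sqrt N\log N\,\kappa=o(d)\,\kappa$. Hence
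$$\|A_X(z)\|_*\ge cd\kappa\ge c\,d^{3/2}\|z\|_1/\sqrt N.$$

If $\Gamma=0$, the Frobenius bound is (4). Otherwise, pairing with $\Gamma/\|\Gamma\|_F$ in the same way gives
$$\|Z(z)\|_F\le2\|A_X(z)\|_F+C\sqrt N\log N\,\|z\|_2,$$
and (4) completes the proof. ∎

## Appendix D: Proof of Theorem 1

**Lower bound.** Work on the events of Lemmas B.1 and B.2. Let $X'$ be any dataset. Write $\rho_i=\|x_i'-x_i\|_2$, $\Delta u_i=u(x_i')-u_i$ and $\Delta v_i=v(x_i')-v_i$. Both increments have norm at most $C\rho_i$. Moreover,
$$A_{X'}(z)-A_X(z)=\sum_iz_i\big(\Delta u_i\,v(x_i')^\top+u_i\,\Delta v_i^\top\big),$$
which has nuclear norm at most $C\sqrt d\sum_i|z_i|\rho_i$. Since $\|A_{X'}(z)\|_*\le C\sqrt d\,\|A_{X'}(z)\|_F$, Proposition 3.1 gives
$$\frac d{\sqrt N}\|z\|_1\le C\|A_{X'}(z)\|_F+C\sum_i|z_i|\rho_i\qquad\text{for all }X'\text{ and }z. \tag{7}$$

Now suppose that $\max_i\rho_i\le\rho\le c_0d/\sqrt N$, with $c_0$ small. The last term of (7) can be absorbed into the left side, so
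$$\|z\|_1\le C\frac{\sqrt N}{d}\|A_{X'}(z)\|_F. \tag{8}$$
We expand the difference a second time:
$$A_{X'}(z)-A_X(z)=\sum_iz_i\,\Delta u_i\,v_i^\top+\sum_iz_i\,u_i\,\Delta v_i^\top+\sum_iz_i\,\Delta u_i\,\Delta v_i^\top.$$
The first sum has Frobenius norm at most $\|V\|_{\rm op}(\sum_iz_i^2\|\Delta u_i\|_2^2)^{1/2}\le C\rho\sqrt N\|z\|_2$. The second obeys the same bound, and the third has norm at most $C\rho^2\|z\|_1$. By Proposition 3.1 and (8),
$$cd\|z\|_2\le\Big(1+\frac{C\rho^2\sqrt N}{d}\Big)\|A_{X'}(z)\|_F+Cc_0d\,\|z\|_2.$$
For small $c_0$, the last term is again absorbed. Squaring and using (2) proves the lower bound.

**Upper bound.** With probability $1-o(1)$, we have $K(X)_{11}\le Cd^2$ [5, Appendix F]. If $N\rho^4\le d^2$, the claim follows from $\lambda_\rho\le K(X)_{11}$.

Otherwise, $\rho^2>d/\sqrt N\ge\log^4N$ for large $d$. Also $\rho^2\le c^2d^2/N\le c^2d$. Conditionally on the weights, Theorem 2(a) applies with $D=\Theta(d)$ and gives
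$$\lambda_\rho\le C\log^3N\,\frac{d^4}{N\rho^4}.$$
This is the claimed bound in the case $N\rho^4>d^2$. ∎

## Appendix E: Proofs for Section 4

### E.1 Proof of Theorem 3

Let $\mu_n$ be the standard Gaussian measure on $\mathbb R^n$ and $B^n$ the unit ball. Gromov's waist inequality ([9]; see [13, Theorem 1.1]) states that, for $p\le n$ and continuous $S:\mathbb R^n\to\mathbb R^p$, there is $y\in\mathbb R^p$ with
$$\mu_n\big(S^{-1}(y)+rB^n\big)\ge\mu_p(rB^p)\qquad\text{for all }r>0.$$
For $p>n$, the same inequality holds with $y=S(0)$.

Apply this to
$$S(\xi_1,\dots,\xi_{N/2})=\sum_{i=1}^{N/2}\Psi(\Phi(\xi_i)),\qquad r=\sqrt p+2\sqrt N.$$
Gaussian concentration gives $\mu_p(rB^p)\ge1-e^{-2N}$. Hence, with probability at least $1-2^Ne^{-2N}\ge1-e^{-N}$, every tuple $(\xi_i)_{i\in I}$ with $|I|=N/2$ lies within distance $r$ of $S^{-1}(y)$.

Given a balanced $Y$, move the tuple of each of its two classes into this fiber. Call the resulting vectors $\xi_i'$, and set $x_i'=\Phi(\xi_i')$. Then $J(X')^\top Y=y-y=0$, and $\sum_i\|x_i'-x_i\|_2^2\le2\Lambda^2r^2$. ∎

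### E.2 Proof of Theorem 4

Let $J(\theta)$ be the Jacobian on $X'$, let $J_0=J(\theta_0)$, and let $r(\theta)=(f_L(\theta,x_i')-Y_i)_i$. Write $r_t=r(\theta_t)$, so that $r_0=-Y$. Keeping only the columns of $J_0$ that belong to the first copy of $W_{L-1}$ gives
$$J_0J_0^\top\succeq\gamma K_{L-2}(X'), \tag{9}$$
where $K_{L-2}$ refers to the network before duplication. We work on the events of Appendix D for that network.

**Regularity near initialization.** With probability $1-o(1)$, we have $\|x_i\|_2\le C\sqrt d$ for all $i$, $\|W_l\|_{\rm op}\le C$ for $l<L$, and $\|W_L\|_2\le C\sqrt{\gamma d}$. The weight bounds persist on the unit ball $\mathcal D$ around $\theta_0$.

The gradient of the output consists of the blocks $f_{l-1}b_l^\top$, where $b_L=1$ and $b_l=\phi'(g_l)\circ W_{l+1}b_{l+1}$. Fix an input $x$ and put $s=\|x\|_2+\sqrt d$. Forward induction shows that, on $\mathcal D$ and for $l<L$, we have $\|f_l\|_2\le Cs$, and $f_l,g_l$ are $Cs$-Lipschitz in $\theta$. Backward induction then shows that $\|b_l\|_2\le C\sqrt{\gamma d}$ and that $b_l$ is $C\sqrt{\gamma d}\,s$-Lipschitz. Thus the gradient has norm at most $C\sqrt{\gamma d}\,s$ and Lipschitz constant at most $C\sqrt{\gamma d}\,s^2$.

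In both parts of the theorem, $\sum_i\rho_i^2\le d^2$. The values $s_i=\|x_i'\|_2+\sqrt d$ therefore satisfy $\sum_is_i^2\le CNd$ and $\sum_is_i^4\le Cd^4$. Summing over rows gives, on $\mathcal D$,
$$\|J(\theta)\|_{\rm op}\le\beta:=C\sqrt{\gamma N}\,d,\qquad\|J(\theta)-J(\theta')\|_{\rm op}\le\ell\,\|\theta-\theta'\|_2,\quad\ell:=C\sqrt\gamma\,d^{5/2}.$$
We choose the constant in the step size so that $\eta\le1/(2\beta^2)$.

**Part (a).** We use a path-length argument in the style of [20]. By (9) and Theorem 1, $J_0J_0^\top\succeq4\alpha^2I$, where
$$\alpha^2=\frac{c\,\gamma d^2}{1+N\rho^4/d^2}\ge c'\gamma N.$$
Let $R=3\sqrt N/\alpha\le C/\sqrt\gamma$. Since $\gamma\ge d^5$, we have $R<1$ and $\ell R\le Cd^{5/2}=o(\alpha)$. Thus $J(\theta)J(\theta)^\top\succeq\alpha^2I$ on the ball of radius $R$ around $\theta_0$. On this ball, $\nabla\mathcal L$ has Lipschitz constant at most $\beta^2+\ell(\sqrt N+\beta R)\le2\beta^2$.

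We prove by induction that
$$\sum_{j<t}\|\theta_{j+1}-\theta_j\|_2\le\frac2\alpha\big(\|r_0\|_2-\|r_t\|_2\big).$$
If this holds at time $t$, then $\|r_t\|_2\le\sqrt N$ and $\|\theta_t-\theta_0\|_2\le2\sqrt N/\alpha$. The next step has length at most $\eta\beta\sqrt N\le\sqrt N/\alpha$, so it stays in the ball. The descent lemma gives
$$\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge\frac\eta2\|\nabla\mathcal L(\theta_t)\|_2^2\ge\frac\alpha2\|r_t\|_2\,\|\theta_{t+1}-\theta_t\|_2.$$
The left side is at most $\|r_t\|_2(\|r_t\|_2-\|r_{t+1}\|_2)$, which closes the induction. The middle expression is at least $\eta\alpha^2\mathcal L(\theta_t)$, which proves (a).

**Part (b).** Here the NTK may be singular. We instead compare the iterates with a fixed reference point, as in [10]. By (2), (7), (9) and Cauchy–Schwarz, every $z$ satisfies
$$\langle z,Y\rangle\le\|z\|_1\le R_0\|J_0^\top z\|_2+\varepsilon_0\|z\|_2,\qquad R_0=\frac{C\sqrt N}{d\sqrt\gamma},\quad\varepsilon_0=\frac{CN\rho}{d}.$$
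The right side is the support function of the compact convex set $\{J_0w+e:\|w\|_2\le R_0,\ \|e\|_2\le\varepsilon_0\}$. Hence $Y=J_0w+e$ for some such $w$ and $e$. Put $\theta^*=\theta_0+w$.

If $\|\theta-\theta^*\|_2\le R_0$, then $\|\theta-\theta_0\|_2\le2R_0\le1$. Linearizing the output at $\theta_0$ gives
$$\|J(\theta)(\theta-\theta^*)-r(\theta)\|_2\le\varepsilon:=\varepsilon_0+4\ell R_0^2\le\frac{C(N\rho+1)}{d}.$$
Consequently, whenever $\|\theta_t-\theta^*\|_2\le R_0$ and $\|r_t\|_2\ge2\varepsilon$,
$$\begin{aligned}\|\theta_{t+1}-\theta^*\|_2^2&\le\|\theta_t-\theta^*\|_2^2-2\eta\|r_t\|_2\big(\|r_t\|_2-\varepsilon\big)+\eta^2\beta^2\|r_t\|_2^2\\&\le\|\theta_t-\theta^*\|_2^2-2\eta\varepsilon^2.\end{aligned}$$
The first condition holds at $t=0$, and it persists as long as the second one does. The squared distance cannot decrease by $2\eta\varepsilon^2$ indefinitely. Therefore $\|r_t\|_2<2\varepsilon$ for some $t$, and at that time $\mathcal L(\theta_t)\le2\varepsilon^2\le C(N^2\rho^2+1)/d^2$. ∎
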